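# Sharp excitation conditions for integrally stable observers of car-like systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetry-preserving observer of Bonnabel, Martin and Rouchon for the non-holonomic car was stated to converge almost globally whenever the speed $u$ satisfies $\int^\infty|u|=\infty$. We show that this can fail when the car keeps reversing, and we determine how much of the statement other observers can recover. We consider systems with a bounded scalar excitation input whose unmeasured state is locally determined by the first derivative of the output. The observers have any finite dimension, are integrally stable, and are $\alpha$-Hölder in the measurement, with $0<\alpha\le1$. We give a necessary and sufficient condition on the input for some such observer to converge locally, and one explicit observer that converges whenever the condition holds. For inputs with a bounded $j$-th derivative, $\int^\infty|u|=\infty$ suffices exactly when $\alpha\le j/(j+1)$. For the car, the optimum is attained by an $SE(2)$-invariant observer with three states.

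## I. Introduction

Bonnabel, Martin and Rouchon [1] describe all symmetry-preserving observers of an invariant system and use invariant errors to study their convergence. Their first example is a car whose position is measured and whose heading is unknown. They state that their observer converges almost globally as soon as the car travels an infinite distance [1, Theorem 4]. The proof reduces the error equation to a damped pendulum, but this reduction holds only between two reversals. We find the exact convergence condition (Theorem 4). It shows that, for the speed $u=\sin t/t$, the observer fails from almost every initial estimate. This raises the question of whether any observer can do what was claimed.

Our main result answers this question for a class of systems containing the car. We consider observers that are *integrally stable*: disturbances with a small integral cause small errors. Fix the Hölder exponent $\alpha\in(0,1]$ of the observer with respect to the measurement. Under a rank condition, local convergence is possible if and only if the displacement $\int_0^tu$ is not the sum of a function in $L^\alpha$ and a function with integrable derivative (Theorem 1). The lower bound covers all finite dimensions, and even observers designed for one particular input. A single observer with one auxiliary state attains it for all inputs.

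It follows that, when $u^{(j)}$ is bounded, infinite distance suffices for these observers exactly when $\alpha\le j/(j+1)$ (Theorem 2). With bounded acceleration the critical exponent is $1/2$. For a car that shuttles at unit speed with amplitudes $\ell_k\le1$, the conditions are as follows (Theorem 6).

| Observer | Condition for convergence |
|---|---|
| Observer of [1], as stated there | $\sum\ell_k=\infty$ |
| Observer of [1], exact condition | $\sum\ell_k^3=\infty$ |
| Best integrally stable $C^2$ pre-observer | $\sum\ell_k^3=\infty$ |
| Best integrally stable $\alpha$-Hölder observer, any dimension | $\sum\ell_k^{1+\alpha}=\infty$ |

Section II develops the general theory. It ends with an obstruction for continuously differentiable observers without finite escape, which needs no stability assumption (Theorem 3). Section III treats the car. There the auxiliary state can be removed: an invariant three-state observer is optimal and, when started at the measured position, corrects every heading error except $\pi$ (Theorem 5).

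The linearized error equation of [1] is a classical model in adaptive control. Morgan and Narendra [2] characterized its uniform asymptotic stability, and their criterion already shows that fast oscillations can destroy excitation. Conditions for non-uniform convergence of particular algorithms are given in [3], [4]. For the car, the invariant extended Kalman filter converges locally under uniform Kalman-type conditions [5], and an algebraic observer appears in [6]. Estimators such as [7] need excitation on one interval only, but prescribe the initial values of their internal filters. The question here is instead what a whole class of observers can achieve, input by input.

Several of our tools are known. Integral stability is due to Vrkoč [8], and the filtered error comes from adaptive observers [9], [10]. Fractional powers are used in differentiators [11], where the exponent $j/(j+1)$ also occurs, and in parameter estimation [12]. Lemma 1 is a variant of the Gagliardo–Nirenberg inequality [13]. Theorem 3 uses the total variation argument familiar from statistical lower bounds, and Theorem 6 uses a standard averaging change of variables.

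## II. Observers, integral stability and excitation

### A. Systems and observers

Consider the system

$$\dot x=u\,f(x)+g(y,u,v),\qquad x=(y,q)\in\mathbb R^p\times\mathbb R^{n-p},\quad 1\le p<n. \tag{1}$$

The output is $y$. The scalar input $u$ and the other inputs $v$ are known measurable functions of $t\ge0$.

**Definition 1.** An *observer* is a Carathéodory equation

$$\dot z=F(t,z,y),\qquad \hat x=(\hat y,\hat q)=H(z),\qquad z\in\mathbb R^m, \tag{2}$$

with $H$ continuous, together with an initialization rule. The rule assigns to each time $t_0$ and guess $\hat x_0$ a state $z(t_0)$ with $H(z(t_0))=\hat x_0$. The observer is *$\alpha$-Hölder*, $0<\alpha\le1$, if there is $L$ such that

$$|F(t,z,y)-F(t,z,y')|\le L|y-y'|^\alpha$$

for all $t,z$ and all $y,y'$ within distance $1$ of $\hat y$.

The observer may depend on the input signals in any way, including on their future. A *pre-observer* in the sense of [1] has $z=\hat x$, depends on time only through $(u(t),v(t))$, and reduces to (1) when $\hat y=y$. If solutions are not unique, our statements apply to all of them.

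**Definition 2.** Fix the inputs, and add disturbances $d_1,d_2$ to the right-hand sides of the differential equations (1) and (2). The observer is *integrally stable* if for every $\varepsilon>0$ there is $\delta>0$ such that, for all $t_0\le t_1$ and all solutions on $[t_0,t_1]$ initialized at $t_0$,

$$|\hat x_0-x(t_0)|+\int_{t_0}^{t_1}(|d_1|+|d_2|)<\delta\quad\Longrightarrow\quad|\hat x(t_1)-x(t_1)|<\varepsilon .$$

It is *convergent* if there is $\delta_0>0$ such that, for every $t_0$, the undisturbed solutions with $|\hat x_0-x(t_0)|\le\delta_0$ exist for all $t\ge t_0$ and satisfy $\hat x-x\to0$.

For a car, $d_1$ represents wheel slip and $d_2$ represents errors in running the observer. No rate of convergence is required.

**Definition 3.** The input $u$ is *$\alpha$-exciting* if it has no decomposition

$$u=\dot\phi+\mu,\qquad \int_0^\infty\bigl(|\phi|^\alpha+|\mu|\bigr)\,dt<\infty, \tag{3}$$

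with $\phi$ locally absolutely continuous.

### B. Basic assumptions

Throughout, $|u|\le1$. The field $f=(f_1,f_2)$ is $C^2$ and is bounded together with its first two derivatives. The term $g$ is continuous, bounded, and Lipschitz in $y$ uniformly in $(u,v)$.

Put $B=\partial f_1/\partial q$. The *rank condition* is that $|B(x)\xi|\ge\beta|\xi|$ for some $\beta>0$ and all $x,\xi$. It makes $B^+=(B^TB)^{-1}B^T$ bounded. We assume it only where stated.

In (3), $\phi$ is uniformly continuous, so $\phi\to0$. Hence an $\alpha$-exciting input is $\alpha'$-exciting for every $\alpha'<\alpha$. A decomposition (3) on a half-line extends to $[0,\infty)$. Taking $\phi=0$ shows that every $\alpha$-exciting input satisfies $\int_0^\infty|u|=\infty$.

### C. Characterization of the inputs that allow convergence

Set

$$E=\hat y-y,\qquad N=\sqrt{\phi^2+|E|^2},\qquad \kappa=c\,(1+N^{\alpha-1}), \tag{4}$$

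and consider the following observer with state $(\hat x,\phi)$, initialized with $\phi(t_0)=0$:

$$\dot{\hat x}=uf(\hat x)+g(y,u,v)+J,\qquad \dot\phi=u-\kappa\phi,\qquad J=-\kappa\begin{pmatrix}E\\ k\,\dfrac{\phi}{N}\,B^+(\hat x)E\end{pmatrix}. \tag{5}$$

At $N=0$, the product of $\kappa$ with a vanishing quantity is defined to be zero.

**Theorem 1.** *Let $0<\alpha\le1$.*

1. *If $u$ is not $\alpha$-exciting, then, whatever $v$ is, no $\alpha$-Hölder observer is both integrally stable and convergent.*
2. *Under the rank condition, there are $k,c>0$ such that (5) is $\alpha$-Hölder, is integrally stable for all inputs, and is convergent whenever $u$ is $\alpha$-exciting. The constants $k,c,L,\delta,\delta_0$ do not depend on the inputs.*

Thus (5) converges whenever any integrally stable $\alpha$-Hölder observer does. It also preserves Euclidean symmetries. If a group acts on $y$ and on $q$ by separate Euclidean motions and leaves $f$ and $g$ invariant, then (5) is invariant, with $\phi$ a scalar invariant.

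*Proof of 1.* Suppose that (3) holds and that an observer has all three properties, with $\delta_0\le1$. We construct a second trajectory that it cannot separate from the true one.

Let $x$ solve (1), and choose $a=(0,a_q)$ with $|a|=\delta_0/2$. Put

$$\Gamma=f(x+a)-f(x),\qquad \tilde x=(\tilde y,\tilde q)=x+a+\phi\Gamma .$$

Both $\Gamma$ and $\dot\Gamma$ are bounded, and

$$\dot{\tilde x}=uf(x+a)+g(y,u,v)-\mu\Gamma+\phi\dot\Gamma .$$

Hence $\tilde y-y=O(|\phi|)$, and $\tilde x$ solves (1) with a disturbance $d_1=O(|\phi|+|\mu|)$. Since $\phi\to0$ and $\alpha\le1$, this disturbance is integrable.

Let $\delta$ correspond to $\varepsilon=|a|/2$. Choose $t_0$ so large that $|\phi\Gamma|\le|a|/4$ for $t\ge t_0$ and

$$\int_{t_0}^\infty\bigl(|d_1|+L|\tilde y-y|^\alpha\bigr)<\delta .$$

Start the observer from the guess $\tilde x(t_0)$ and feed it with $y$. Convergence gives $\hat x-x\to0$, while $|\tilde x-x|\ge3|a|/4$. So there is a first time $t_1$ at which $|\hat x-\tilde x|=\varepsilon$.

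On $[t_0,t_1]$, both $y$ and $\tilde y$ are within distance $1$ of $\hat y$. The same function $z$ therefore solves the observer equation fed with $\tilde y$, with a disturbance $|d_2|\le L|\tilde y-y|^\alpha$. Integral stability gives $|\hat x(t_1)-\tilde x(t_1)|<\varepsilon$, a contradiction. ∎

*Proof of 2.* Each of $\kappa\phi$, $\kappa E$ and $\kappa\phi E/N$ is a sum of two functions of $(\phi,E)$ that are smooth away from the origin and homogeneous of degrees $1$ and $\alpha$. Hence (5) is $\alpha$-Hölder.

Include the disturbances, and write $d=|d_1|+|d_2|$. Define

$$e=\hat x-x,\qquad \Delta=(\Delta_1,\Delta_2)=f(\hat x)-f(x),$$

$$\rho=(r,\vartheta)=e-\phi\Delta,\qquad S=|r|+|\phi||\vartheta| .$$

We work in the region $|\phi|,|e|\le2/c$, with $k\ge1$ and $c$ large. The constants in $O(\cdot)$ depend only on the bounds in Section II-B, and not on $k$ or $c$.

In this region $|\phi\Delta|\le|e|/2$, so $|\rho|$ and $|e|$ are comparable. Consequently

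$$|\phi||e|=O(S),\qquad E=r+\phi\Delta_1=O(S),\qquad J=O(k\kappa S).$$

Also $\dot\Delta=O(|e|+|J|+d)$. The terms $u\Delta$ cancel in $\dot\rho$. Using $\kappa\ge c$, we obtain

$$\dot\rho=\kappa\phi\Delta+J-\phi\dot\Delta+O(d)=\kappa\phi\Delta+J+O(k\kappa S/c+d).$$

Taylor's formula gives $B^+(\hat x)\Delta_1=\vartheta+O(|E|+|e|/c)$, and hence

$$B^+(\hat x)E=\phi\vartheta+O(|r|+S/c).$$

The two components of $\dot\rho$ are therefore

$$\begin{aligned}
\dot r&=-\kappa r+O(k\kappa S/c+d),\\
\dot\vartheta&=-k\kappa\frac{\phi^2}{N}\vartheta+O(\kappa S+k\kappa|r|+k\kappa S/c+d).
\end{aligned}$$

We have $\phi^2/N\ge|\phi|-|E|$ and $|E||\vartheta|=O(S/c)$. Thus, for some $M\ge1$ independent of $k$ and $c$, almost everywhere,

$$\begin{aligned}
\tfrac d{dt}|r|&\le\kappa\bigl(-|r|+MkS/c\bigr)+Md,\\
\tfrac d{dt}|\vartheta|&\le\kappa\bigl(-k|\phi||\vartheta|+MS+Mk|r|+MkS/c\bigr)+Md.
\end{aligned}$$

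Choose $k=M+2$ and $A=(M+1)k$, and then take $c$ large with $c\ge(1+A)Mk$. The function $V=|\vartheta|+A|r|$ satisfies

$$\dot V\le-\kappa S+(1+A)Md. \tag{6}$$

Moreover $\frac d{dt}|\phi|\le1-c|\phi|+d$, so $|\phi|\le1/c+\int d$. Since $V$ is comparable to $|e|$, solutions never leave the region when $|e(t_0)|+\int d$ is small. Inequality (6) then gives integral stability.

Now let $d=0$, and suppose that $V$ decreases to $V_\infty>0$. Then $V_\infty|\phi|\le AS$. Together with $E=O(S)$, this gives $N\le CS$ for some $C$. By (6), $\int\kappa N<\infty$. In particular $|\phi|^\alpha$ and $\kappa|\phi|$ are integrable. So $u=\dot\phi+\kappa\phi$ is a decomposition (3), and $u$ is not $\alpha$-exciting. ∎

### D. Inputs of infinite length

For $j\ge0$, let $\mathcal U_j$ be the set of $C^j$ inputs with $|u|\le1$, $u^{(j)}$ bounded and $\int_0^\infty|u|=\infty$.

**Theorem 2.** *Assume the rank condition, and let $0<\alpha\le1$.*

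1. *If $\alpha\le j/(j+1)$, the observer (5) is convergent for every $u\in\mathcal U_j$.*
2. *If $\alpha>j/(j+1)$, there is $u\in\mathcal U_j$ for which no $\alpha$-Hölder observer is both integrally stable and convergent. For $\alpha=1$, this input can be taken smooth, with all derivatives tending to zero.*

The observer does not need to know the bound on $u^{(j)}$. The proof rests on the following interpolation lemma.

**Lemma 1.** *For $j\ge1$, every $u\in\mathcal U_j$ is $j/(j+1)$-exciting.*

*Proof.* Let $\alpha=j/(j+1)$ and $|u^{(j)}|\le K$, and suppose that (3) holds. By compactness of the unit sphere of polynomials and by scaling, there is $\gamma>0$ such that

$$\int_t^{t+r}|P|^\alpha\ge\gamma r\,\bigl(r|P'(t)|\bigr)^\alpha$$

for every polynomial $P$ of degree at most $j$. Choose $\epsilon,\lambda>0$ with $(2\epsilon)^\alpha=\gamma/2$ and $K\lambda^j\le\epsilon$.

For $u(t)\ne0$, put $r=r(t)=\lambda|u(t)|^{1/j}$ and $I(t)=[t,t+r)$. Taylor's formula gives such a polynomial with $P'(t)=u(t)$ and

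$$|\phi-P|\le Kr^{j+1}+\int_{I(t)}|\mu|\le\epsilon r|u(t)|+\int_{I(t)}|\mu|\quad\text{on }I(t).$$

Either $\int_{I(t)}|\mu|\ge\epsilon r|u(t)|$, or subadditivity of $|\cdot|^\alpha$ gives

$$\int_{I(t)}|\phi|^\alpha\ge\frac\gamma2\,r\bigl(r|u(t)|\bigr)^\alpha=\frac\gamma2\lambda^\alpha\,r|u(t)|.$$

In both cases, with $C$ independent of $t$,

$$r(t)|u(t)|\le C\int_{I(t)}\bigl(|\phi|^\alpha+|\mu|\bigr). \tag{7}$$

Fix $T,h>0$, and consider the compact set $X=\{t\in[0,T]:|u(t)|\ge h\}$. Choose $t_1$ maximizing $|u|$ on $X$, remove the open interval of radius $r(t_1)$ about $t_1$, and repeat on what remains. The process stops because the radii are bounded below.

For $l>i$ we have $|t_l-t_i|\ge r(t_i)\ge r(t_l)$, so the intervals $I(t_i)$ are disjoint. By (7),

$$\int_X|u|\le2\sum_i r(t_i)|u(t_i)|\le2C\int_0^\infty\bigl(|\phi|^\alpha+|\mu|\bigr).$$

Letting $h\to0$ and $T\to\infty$ contradicts $\int|u|=\infty$. ∎

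*Proof of Theorem 2.* Part 1 follows from Lemma 1 and Theorem 1. For part 2, take

$$u=\frac{\dot\omega}{2\omega}\cos\omega,\qquad
\omega(t)=\begin{cases}e^t,&j=0,\\ (1+t)^{1+1/j},&j\ge1.\end{cases}$$

Then $|u|\le1$ and $\int|u|\,dt=\frac12\int|\cos\omega|\,d\omega/\omega=\infty$. For $j\ge1$ we have $u^{(i)}=O(t^{i/j-1})$, so in every case $u\in\mathcal U_j$.

Integration by parts gives $\phi(t):=-\int_t^\infty u=O(1/\omega(t))$. This function is in $L^\alpha$ when $\alpha>j/(j+1)$. Hence (3) holds with $\mu=0$, and Theorem 1 applies.

For the last assertion take $\omega=(t+3)\log^2(t+3)$. Then $1/\omega$ is integrable, and all derivatives of $u$ tend to zero. ∎

The rank condition cannot be replaced by observability through higher derivatives.

**Proposition 1.** *Let $g=0$. Suppose that there are arbitrarily close distinct points $a,b$ with the same output and with $f_1(a)=f_1(b)$. For $u=\sin t/t$, no observer, Hölder or not, is both integrally stable and convergent.*

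*Proof.* Suppose one is, and take $|a-b|\le\delta_0/2$. Let $\Phi$ be the flow of $f$, and put $\sigma(t)=-\int_t^\infty u=O(1/t)$. The curves $x=\Phi_\sigma(a)=(y,q)$ and $\Phi_\sigma(b)=(y',q')$ solve (1). The curve $\tilde x=(y,q')=b+O(|\sigma|)$ has the same output as $x$, and

$$\dot{\tilde x}=uf(b)+O(|u\sigma|)=uf(\tilde x)+O(t^{-2}).$$

The argument for Theorem 1, part 1, now applies with $d_2=0$. ∎

An example is a car with an unknown constant steering angle.

### E. Smooth observers without a stability assumption

Giving up integral stability does not rescue smooth observers on $\mathcal U_0$. Let $g=0$, and consider

$$\dot z=F(t,z,u,y)$$

on an open set $\mathcal Z\subset\mathbb R^m$, with $F$ and $\partial_zF$ continuous. We assume *no finite escape*: on each bounded time interval, the solutions starting in a compact set stay in a compact subset of $\mathcal Z$, uniformly over $|u|\le1$ and over signals $y$ with a given bound. The gains may grow arbitrarily fast as $t\to\infty$.

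Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$ for the total variation distance.

**Theorem 3.** *Under these assumptions, fix $y_0$, a compact set $Q\subset\mathbb R^{n-p}$, an absolutely continuous probability law $\nu$ for $z(0)$, and $\varepsilon>0$. There is a smooth input, with $\int_k^{k+1}|u|\ge1/2$ for every integer $k\ge0$, that has the following properties.*

1. *The laws $\nu_k^q$ of $z(k)$ for $x(0)=(y_0,q)$ satisfy $\|\nu_k^q-\nu_k^{q'}\|\le\varepsilon$ for all $k$ and all $q,q'\in Q$.*
2. *For every Borel estimate $\hat x=H(t,z,u,y)$, and for all but countably many $q\in Q$, the initial states $z(0)$ giving $\hat x-x\to0$ form a $\nu$-null set.*

**Lemma 2.** *On a fixed bounded time interval, let $Z_i$ and $Z_i'$ be the flow maps for the signals $(u_i,y_i)$ and $(u_i,y_i')$. Suppose that the $y_i$ are uniformly bounded and $\sup|y_i-y_i'|\to0$. If probability laws $\pi_i$ converge in total variation to an absolutely continuous law $\pi$, then $\|Z_{i*}\pi_i-Z'_{i*}\pi_i\|\to0$.*

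*Proof.* Taking images does not increase total variation. We may therefore assume that $\pi_i=\pi$ and that $\pi$ has a continuous density with compact support. Let $K$ be a compact neighborhood of this support.

Apply Gronwall's lemma to the equation and to its variational equation. On $K$, the maps $Z_i$ are uniformly bounded and uniformly bi-Lipschitz, their derivatives are equicontinuous, and $Z_i-Z_i'\to0$ in $C^1$. So every subsequence has a further subsequence along which both maps converge in $C^1$ to the same embedding $Z$.

By the change of variables formula, both image densities converge pointwise on $Z(\operatorname{int}K)$ to the density of $Z_*\pi$. This set has full $Z_*\pi$-measure, so Scheffé's lemma gives convergence in total variation. ∎

*Proof of Theorem 3.* Choose a smooth $1$-periodic function $\chi$ with zero mean that vanishes near the integers and satisfies $|\chi|\le1$ and $\int_0^1|\chi|\ge1/2$. On $[k,k+1]$ take $u=\chi(\omega_kt)$, where the positive integers $\omega_k$ are chosen successively. Then $x(k)=x(0)$, and $y=y_0+O(1/\omega_k)$ on $[k,k+1]$, uniformly in $q$.

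Suppose that $u$ has been chosen up to time $k$. The laws $\nu_k^q$ are absolutely continuous. By Lemma 2 they depend continuously on $q$, so they form a compact set. Let $Z^q$ be the observer's flow map on $[k,k+1]$. By Lemma 2 and compactness, for $\omega_k$ large,

$$\|Z^q_*\nu_k^q-Z^{q'}_*\nu_k^q\|\le\varepsilon2^{-k-1}\qquad(q,q'\in Q).$$

Hence $D_k(q,q')=\|\nu_k^q-\nu_k^{q'}\|$ satisfies

$$D_0=0,\qquad D_{k+1}\le D_k+\varepsilon2^{-k-1}. \tag{8}$$

This proves part 1.

For part 2, suppose that $\hat x(k)\to(y_0,q_i)$ with probability at least $\gamma>0$ for infinitely many distinct $q_i$. We may assume $q_i\to q_*$. By (8) and the continuity of each $D_k$, we have $\sup_kD_k(q_i,q_*)\le\gamma/2$ for large $i$.

Take more than $2/\gamma$ of these indices, and disjoint neighborhoods $W_i$ of the points $(y_0,q_i)$. By Fatou's lemma,

$$\liminf_k\ \nu_k^{q_*}\{z:H(k,z,0,y_0)\in W_i\}\ge\gamma/2$$

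for each of them. These events are disjoint, which is a contradiction. Thus each $\gamma>0$ allows only finitely many $q$. ∎

## III. Example: the non-holonomic car

### A. Invariant pre-observers

Write the position as $y\in\mathbb C$. The car is

$$\dot y=ue^{i\theta},\qquad\dot\theta=uv, \tag{9}$$

with $|u|\le1$ and $v$ bounded. It has the form (1) with $q=\theta$, and it satisfies the rank condition. Theorems 1 and 2 apply, and so does Theorem 3 when $v=0$. In global statements, headings are compared modulo $2\pi$.

The invariant errors of [1] are

$$E=E_1+iE_2=e^{-i\hat\theta}(\hat y-y),\qquad \eta=\hat\theta-\theta .$$

From now on $E$ has this meaning. The $SE(2)$-invariant pre-observers can be written

$$\dot{\hat y}=e^{i\hat\theta}\bigl(u+i(uv+G)E+K\bigr),\qquad\dot{\hat\theta}=uv+G, \tag{10}$$

where $K\in\mathbb C$ and $G\in\mathbb R$ are functions of $(u,v,E)$ that vanish at $E=0$. Differentiation gives the error equation

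$$\dot E=u(1-e^{-i\eta})+K,\qquad\dot\eta=G. \tag{11}$$

### B. The gains of Bonnabel, Martin and Rouchon

*a) Error equation.* The choice in [1] is

$$K=-|u|(aE_1+icE_2),\qquad G=-buE_2,\qquad a,b,c>0. \tag{12}$$

Assume $\int_0^\infty|u|=\infty$, and use the distance $s=\int_0^t|u|$ as time. With $\epsilon=\operatorname{sgn}u$,

$$E_1'=\epsilon(1-\cos\eta)-aE_1,\qquad E_2'=\epsilon\sin\eta-cE_2,\qquad\eta'=-b\epsilon E_2 .$$

The pendulum equation in [1] comes from differentiating the last equation with $\epsilon$ constant. At a reversal, however, $\eta'$ changes sign.

The energy $U=\frac b2E_2^2+1-\cos\eta$ still satisfies $U'=-bcE_2^2$. So $E_2$ is square integrable and Lipschitz, and it tends to zero. Then $\cos\eta$ converges, and by continuity $\eta$ has a limit $\eta_\infty$. The whole error tends to zero exactly when $\cos\eta_\infty=1$.

*b) An area argument.* The flow of $(E_2,\eta)$ multiplies areas by $e^{-cs}$. Consider the initial values whose solutions stay within $me^{-3cs/4}$ of a point $(0,l\pi)$ for all $s$. Their area is at most $\pi m^2e^{-cs/2}$ for every $s$, so it is zero. Taking the union over integers $m$ and $l$, we see that the solutions approaching such a point at rate $O(e^{-3cs/4})$ form a null set.

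*c) Convergence.* Define the bounded function $\psi$ by $\psi'=\epsilon-c\psi$ and $\psi(0)=0$. Suppose that $\psi\notin L^2(ds)$. The function $r=E_2-\psi\sin\eta$ satisfies

$$r'=-cr+b\epsilon\psi E_2\cos\eta,$$

so $r\in L^2$. Hence $\psi\sin\eta\in L^2$, which forces $\sin\eta_\infty=0$.

If $\cos\eta_\infty=-1$, then $D=U-2=\frac b2E_2^2-(1+\cos\eta)$ decreases to zero. It follows that $D'\le-2cD$ and $\sin^2\eta\le bE_2^2$. The second inequality gives $|(E_2^2)'|\le CE_2^2$, and therefore

$$E_2(s)^2\le C\int_s^\infty E_2^2=\frac{C}{bc}D(s)=O(e^{-2cs}).$$

The same bound holds for $\sin^2\eta$. By b), these solutions form a null set.

*d) Failure of convergence.* Suppose that $\psi\in L^2(ds)$, so that $\psi\to0$. Consider a solution with $\cos\eta_\infty=1$, and shift $\eta$ so that $\eta_\infty=0$. The function

$$\Theta=\eta+b\psi E_2-\tfrac b2\psi^2\sin\eta$$

tends to zero and satisfies

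$$\Theta'=-2bc\,\psi E_2+bc\,\psi^2\sin\eta+\tfrac{b^2}2\epsilon\psi^2E_2\cos\eta .$$

On $[s,\infty)$, the suprema of $|E_2|$ and $|\sin\eta|$ and the $L^2$ norm of $E_2$ are all $O(\sqrt{U(s)})$. Integrating from $s$ to infinity gives $\Theta(s)=o(\sqrt{U(s)})$, and hence $\eta=o(\sqrt U)$.

Eventually $1-\cos\eta\le U/4$, so $U'\le-\frac32cU$. By b), these solutions form a null set. We have proved the following result.

**Theorem 4.** *Assume $\int_0^\infty|u|=\infty$, and let $\dot\psi=u-c|u|\psi$, $\psi(0)=0$. If*

$$\int_0^\infty|u|\,\psi^2\,dt=\infty, \tag{13}$$

*the observer (10), (12) converges from almost every initial estimate. Otherwise it converges only from a set of measure zero.*

If $u$ eventually keeps one sign, then $|\psi|\to1/c$ and the conclusion of [1, Theorem 4] holds. In general, any primitive $\sigma$ of $u$ satisfies

$$(\psi-\sigma)'=-c(\psi-\sigma)-c\sigma . \tag{14}$$

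So (13) fails whenever $\int|u|\sigma^2dt<\infty$. For $u=\sin t/t$ we can take $\sigma=O(1/t)$, which gives the counterexample.

This observer is $1$-Hölder and integrally stable. Indeed, near zero error, a disturbance $d$ increases $\sqrt U$ by $O(\int|d|)$, and

$$|E_1|\le|E_1(t_0)|+a^{-1}\sup U+O\Bigl(\int|d|\Bigr).$$

Under (13) it is also convergent in the sense of Definition 2, because $U<2$ excludes $\cos\eta_\infty=-1$.

### C. An optimal invariant observer

*a) Choice of the gains.* In (11), the motion pushes $E$ along $\pm(1-e^{-i\eta})$. Squaring removes the sign, and $(1-e^{-i\eta})^2$ has argument $\pi-\eta$. The direction of $E^2$ therefore reveals the heading error, however often the car reverses. We take

$$K=-\kappa E,\qquad G=-\kappa\,\frac{\operatorname{Im}(E^2)}{|E|},\qquad\kappa=40\bigl(1+|E|^{\alpha-1}\bigr), \tag{15}$$

with $K=G=0$ at $E=0$. The homogeneity argument used for (5) shows that this observer is $\alpha$-Hölder.

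*b) Error equation.* Put $\xi_1+i\xi_2=Ee^{i\eta/2}$. Since $(1-e^{-i\eta})e^{i\eta/2}$ is purely imaginary, the input does not appear in

$$\dot\xi_1=-\kappa\xi_1-\tfrac12G\xi_2 .$$

Moreover,

$$\operatorname{Im}(E^2)=|E|^2\sin\eta+2\xi_1(\xi_2\cos\eta-\xi_1\sin\eta).$$

Consequently

$$\bigl|G+\kappa|E|\sin\eta\bigr|\le2\kappa|\xi_1|,\qquad|G|\le\kappa|E|. \tag{16}$$

*c) A Lyapunov function.* Define

$$W=\tfrac12\eta^2+10|\xi_1|,\qquad P=\max\{0,\ |E|-|\eta|/10\},\qquad V=W+20P .$$

The function $V$ is positive definite and locally Lipschitz. On the open set $\Omega=\{V<\pi^2/2\}$ we have $|\eta|<\pi$ and $|E|\le\pi/10+\pi^2/40<1$. Along solutions in $\Omega$, almost everywhere,

$$\dot W\le\eta G-10\kappa|\xi_1|+5|G||E| .$$

At almost every time with $P=0$, we have $\dot P=0$ and $5|E|\le|\eta|/2$. By (16) and $3\pi<10$,

$$\dot V\le-\tfrac12\kappa|E|\,\eta\sin\eta+(3|\eta|-10)\kappa|\xi_1|\le-\tfrac12\kappa|E|\,\eta\sin\eta . \tag{17}$$

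When $P>0$, we have $|\eta|<10|E|\le\kappa|E|/4$. Thus

$$\dot P\le|\eta|-\kappa|E|+\tfrac1{10}|G|\le-\tfrac{13}{20}\kappa|E| .$$

Since $\dot W\le(\pi+5)\kappa|E|$, in this case

$$\dot V\le-4\kappa|E|. \tag{18}$$

Hence $\Omega$ is positively invariant. Disturbances add only $O(|d_1|+|d_2|)$ to these estimates, so the observer is integrally stable.

*d) Convergence.* Suppose that $V$ decreases to $V_\infty>0$. Then $|\eta|\le\sqrt{2V(t_0)}<\pi$. When $P=0$ we also have $V_\infty\le\eta^2/2+|\eta|$, so $\eta\sin\eta$ has a positive lower bound at those times. By (17) and (18), $\int\kappa|E|<\infty$.

It follows that $|E|^\alpha$ and $G$ are integrable, that $E\to0$, and that $\eta\to\eta_\infty$ with $0<|\eta_\infty|<\pi$. So $w=1-e^{-i\eta}$ is eventually bounded away from zero, and $\dot w$ is integrable. By (11),

$$u=\frac d{dt}\operatorname{Re}\frac Ew+\operatorname{Re}\Bigl(\frac{\kappa E}{w}+\frac{E\dot w}{w^2}\Bigr).$$

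This is a decomposition (3) on a half-line. We have obtained the following result.

**Theorem 5.** *For $0<\alpha\le1$, the invariant pre-observer (10), (15) is $\alpha$-Hölder and integrally stable. If $u$ is $\alpha$-exciting, it converges from every initial error in $\Omega$. This open set is independent of the inputs and contains all errors with $\hat y=y$ and $|\hat\theta-\theta|<\pi$.*

By Theorem 1, no integrally stable $\alpha$-Hölder observer is convergent for any further input, even with more states or without symmetry. For $\alpha=1/2$, Lemma 1 shows that every motion of infinite length with bounded acceleration is covered.

*e) A global variant.* Two more states remove the restriction on the initial error. Let $\hat\zeta\in\mathbb C$ estimate $e^{i\theta}$. Put $D=\hat y-y$, and define $N$ and $\kappa$ by (4) with $D$ in place of $E$ and any $c>0$. Consider

$$\dot{\hat y}=u\hat\zeta+(iuv-\kappa)D+\phi J,\qquad\dot{\hat\zeta}=iuv\hat\zeta+J,\qquad\dot\phi=u-\kappa\phi,\qquad J=-\kappa\frac{\phi D}{N}.$$

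With $e=\hat\zeta-e^{i\theta}$ and $r=D-\phi e$, we get $\dot r=(iuv-\kappa)r$ and

$$\frac d{dt}\bigl(|e|+2|r|\bigr)\le-\kappa\Bigl(\frac{\phi^2}{N}|e|+|r|\Bigr).$$

Thus $\phi$ is bounded, $r\to0$, and $|e|$ has a limit. If this limit were positive, the last bracket would eventually exceed a positive multiple of $N$, because $N=O(|\phi|+|r|)$. Then $\int\kappa N<\infty$, which gives (3). So for every $\alpha$-exciting input, $e$ and $D$ tend to zero from every initial state.

### D. Shuttle motions

Let $v=0$, $0<\ell_k\le1$ and $\sum\ell_k=\infty$. In its $k$-th cycle, the car has $u=1,-1,1$ for the durations $\ell_k,2\ell_k,\ell_k$. On this cycle, $\sigma=\int_0^tu$ has zero mean, vanishes at both ends, and satisfies $|\sigma|\le\ell_k$.

*a) Hölder observers.* If $\sum\ell_k^{1+\alpha}<\infty$, then (3) holds with $\phi=\sigma$ and $\mu=0$.

Conversely, assume (3), and consider the first leg of the $k$-th cycle. Either $\int|\mu|\ge\ell_k/4$ on this leg, or $\phi$ is within $\ell_k/4$ of an affine function of slope one. In the second case, $|\phi|\ge\ell_k/8$ on a set of length at least $\ell_k/4$. In both cases the leg contributes at least $\ell_k^{1+\alpha}/32$ to the integral in (3). Hence $\sum\ell_k^{1+\alpha}<\infty$.

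*b) The gains of [1].* If $\sum\ell_k^3<\infty$, then $\sigma\in L^2$, and $\psi\in L^2$ by (14). Conversely, if $\psi\in L^2$, then $\psi\to0$. Eventually $\dot\psi\ge1/2$ on each first leg, which then contributes at least $\ell_k^3/48$ to $\int\psi^2$.

*c) Other smooth gains.* Let $\dot{\hat x}=F(\hat x,u,y)$ be an integrally stable pre-observer, invariant or not, with $F(\cdot,\pm1,\cdot)$ of class $C^2$. Suppose that $\sum\ell_k^3<\infty$. For any $\gamma\in(0,1]$, compare the trajectories

$$x=(\sigma,0),\qquad\tilde x=(\sigma e^{i\gamma},\gamma).$$

Start the observer at $\tilde x(t_0)$, where $t_0$ begins a cycle, and feed it with $y=\sigma$. As long as $|\hat x-\tilde x|\le\gamma/2$, the estimate lies in a fixed compact set. Since $u=\pm1$, Taylor's formula gives $C^1$ maps $A_0,A_1$ with

$$F(\hat x,u,y)-F(\hat x,u,\tilde y)=\sigma\bigl(A_0(\hat x)+uA_1(\hat x)\bigr)+O(\sigma^2).$$

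On the $k$-th cycle, $\Sigma=\int_0^t\sigma$ is $O(\ell_k^2)$. Put

$$z=\hat x-\Sigma A_0(\hat x)-\tfrac12\sigma^2A_1(\hat x).$$

Then $z(t_0)=\tilde x(t_0)$ and $z-\hat x=O(\ell_k^2)$. The terms linear in $\sigma$ cancel in $\dot z$, which leaves

$$\dot z=F(z,u,\tilde y)+O(\ell_k^2).$$

The integral of this disturbance is bounded by a constant times a tail of $\sum\ell_k^3$. For large $t_0$, integral stability gives $|z-\tilde x|<\gamma/4$, and also $|z-\hat x|<\gamma/4$. So $|\hat x-\tilde x|$ never reaches $\gamma/2$, and the heading error stays above $\gamma/2$. Since $\gamma$ is arbitrary, the observer is not convergent.

**Theorem 6.** *For these shuttle motions:*

1. *A convergent, integrally stable, $\alpha$-Hölder observer exists if and only if $\sum\ell_k^{1+\alpha}=\infty$. In that case the gains (15) provide one.*
2. *A convergent, integrally stable pre-observer of class $C^2$ in $(\hat x,y)$ exists if and only if $\sum\ell_k^3=\infty$. In that case the gains (12) of [1] provide one.*

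## IV. Conclusion

For systems (1) satisfying the rank condition, we have found exactly which inputs allow an integrally stable $\alpha$-Hölder observer to converge. For the car, this shows how far the result of [1] can be improved:

- The original observer needs condition (13), which is stronger than infinite distance. On shuttle motions, no integrally stable $C^2$ pre-observer needs less.
- With a bounded $j$-th derivative of the speed, infinite distance suffices for integrally stable $\alpha$-Hölder observers exactly when $\alpha\le j/(j+1)$.
- Within each Hölder class, requiring symmetry and only three states excludes no input.

We have not determined whether (10), (15) converges for almost every initial position error. The optimal condition for systems that need several output derivatives, as in Proposition 1, is also left open.
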